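# A Short Proof of the Convergence Rates for Varying-Coefficient Fréchet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Varying-coefficient Fréchet regression relates a response in a metric space to Euclidean predictors whose effects change with a further predictor $U$. Wang, Zhang and Xu obtained the convergence rates of its kernel estimator, both for real $U$ and for $U$ in a metric space. We give one short, self-contained proof of these rates, including the almost sure rate. A least squares identity reduces the error of the criterion to one weighted average of residuals, and one union bound controls that average at all scales. No theorem of empirical process theory is quoted. The overall rate needs growth and entropy conditions only at the target.

Keywords: chaining, convergence rate, Fréchet regression, varying-coefficient model.

## 1 Introduction

Distributions, covariance matrices and networks are often treated as points of a metric space. A regression estimator for such responses is defined as a minimizer and usually has no closed form. Its accuracy must therefore be deduced from that of the criterion it minimizes.

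Petersen & Müller (2019) did this for global and local Fréchet regression, and Tucker & Wu (2025) allowed a predictor in a metric space. Wang, Zhang & Xu (2025), henceforth WZX, extended the varying-coefficient model of Hastie & Tibshirani (1993) to this setting. Their main result is the convergence rate of the estimator. Its proof expands four components of the criterion, establishes weak convergence in $\ell^\infty$, invokes a bracketing maximal inequality, and repeats a peeling argument for each term, predictor type and mode of convergence. For local regression, Im & Jeon (2026) also work through a smoothed minimizer, while Schötz (2022) compares the estimator directly with its target under a fixed design. Im & Kurisu (2026) and Schötz (2026) avoid entropy conditions for local constant weights. They need a quadruple inequality or a curvature bound, and neither is available here.

The present proof makes three simplifications.

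1. An exact identity replaces the expansion of the criterion. The inverse design matrix then only has to be bounded, and its rate of convergence is not needed.
2. One elementary exponential inequality and one union bound replace weak convergence, bracketing and the repeated peeling. They cover unbounded kernels and the almost sure rate together.
3. The estimator is compared with the target directly, so the overall rate requires no condition at the smoothed minimizer.

The ingredients are known, and our contribution is their combination. The identity is the residual formula of least squares, a version of which WZX use for Hilbert space responses. The exponential inequality is that of Bercu & Touati (2008). The chaining is due to Dudley (1967). Collecting all radii in one pathwise bound follows Kim & Pollard (1990), and comparing minimizers through a Lipschitz constant is standard in optimization (Bonnans & Shapiro 2000). Everything we use from these sources is proved below.

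Sections 2 and 3 define the weights and the estimator. Section 4 states the rates, and Section 5 discusses the argument. The proofs are in Sections S1–S3 of the Supplementary Material. Section S4, which the proofs do not use, gives two examples concerning the assumptions.

## 2 Varying-coefficient model

Let $(X_i,U_i,Y_i)$, $i\le n$, be independent copies of $(X,U,Y)$, with $X\in\mathbb R^p$. Fix $(x,u)$, and put $Z=(1,X^{\mathrm T})^{\mathrm T}$ and $z=(1,x^{\mathrm T})^{\mathrm T}$. A varying-coefficient model is fitted by least squares on $Z$, with weights that localize $U$ near $u$. Let $K$ be a kernel and $h=h_n\to0$ a bandwidth. We define a weight $\zeta$, a bias level $b$ and a noise level $\varepsilon$ in two cases.

**Case (E): $U$ is real.** With $T=(U-u)/h$, $k=K(T)/h$ and $m_j=\mathbb E(kT^j)$, set
$$\zeta=k\,\frac{m_2-m_1T}{m_0m_2-m_1^2},\qquad b=h^2,\qquad \varepsilon=(nh)^{-1/2}.$$

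**Case (M): $U$ lies in a metric space $(\mathcal U,d_{\mathcal U})$.** With $k=K(d_{\mathcal U}(U,u)/h)$ and $\varphi(h)=\mathbb P(d_{\mathcal U}(U,u)\le h)$, set
$$\zeta=k/\mathbb Ek,\qquad b=h,\qquad \varepsilon=(n\varphi(h))^{-1/2}.$$

Let $\zeta_i$ be $\zeta$ evaluated at $U_i$. Replacing the expectations in $\zeta_i$ by sample means gives the local linear or local constant weight $\widehat\zeta_i$. For a bounded function $g$ of $(X,Y)$, write
$$Qg=\mathbb E(g\mid U=u),\qquad \widetilde Qg=\mathbb E(\zeta g),\qquad \widehat Qg=\frac1n\sum_{i=1}^n\widehat\zeta_i\,g(X_i,Y_i).$$
Each of these linear functionals maps the constant $1$ to $1$.

## 3 Varying-coefficient Fréchet regression

Let $Y$ take values in a metric space $(\mathcal Y,d)$, and put $\ell_y=d^2(Y,y)$.

**Definition 1.** For $Q_0\in\{Q,\widetilde Q,\widehat Q\}$, let
$$\Sigma_0=Q_0(ZZ^{\mathrm T}),\qquad S_0(y)=z^{\mathrm T}\Sigma_0^{-1}Q_0(Z\ell_y).$$
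The three criteria are denoted by $S,\widetilde S,\widehat S$, and their matrices by $\Sigma,\widetilde\Sigma,\widehat\Sigma$. Their minimizers are the target $s$, the smoothed target $\widetilde s$ and the estimator $\widehat s$.

Subtracting $Q_0X$ from both $X$ and $x$ leaves $S_0$ unchanged and makes $\Sigma_0$ block diagonal. Hence
$$S_0(y)=Q_0\ell_y+(x-Q_0X)^{\mathrm T}\operatorname{cov}_{Q_0}(X)^{-1}\operatorname{cov}_{Q_0}(X,\ell_y),$$
which is the criterion of WZX. If a sample denominator vanishes or $\widehat\Sigma$ is singular, define $\widehat s$ arbitrarily.

**Lemma 1.** *Let $Q_0,Q_1$ be two of the functionals, with $\Sigma_0,\Sigma_1$ invertible. Put $g_y=Z\{\ell_y-Z^{\mathrm T}\Sigma_0^{-1}Q_0(Z\ell_y)\}$. Then*
$$S_1(y)-S_0(y)=z^{\mathrm T}\Sigma_1^{-1}(Q_1-Q_0)g_y.\tag{3.1}$$

## 4 Theoretical properties

As in WZX, $X$ is bounded, $\mathcal Y$ is totally bounded, $\Sigma$ is invertible, and the density of $U$ satisfies $f_U(u)>0$. A *pair* $W$ consists of two coordinates of $X$, possibly equal, or of one coordinate of $X$ and $Y$. Conditioning at the point $u$ is given by Bayes' formula,
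$$Qg(W)=\mathbb E\{g(W)f_{U\mid W}(u)\}/f_U(u).\tag{4.1}$$

We keep the labels of WZX for the assumptions. Four are common to both cases. Here $B(y,\delta)$ is a ball in $\mathcal Y$, and $N(\eta,B)$ is the least number of balls of radius $\eta$ that cover $B$.

**(A1)** The minimizers exist, $\widehat s$ is measurable, and for every $\eta>0$,
$$\inf_{d(y,s)>\eta}\{S(y)-S(s)\}>0,\qquad \liminf_n\inf_{d(y,\widetilde s)>\eta}\{\widetilde S(y)-\widetilde S(\widetilde s)\}>0.$$

**(A2)** There are constants $J,\delta_0>0$ such that, with $y_0=s$,
$$\int_0^1\sqrt{1+\log N(t\delta,B(y_0,\delta))}\,dt\le J\qquad(0<\delta\le\delta_0).\tag{4.2}$$

**(A5)** For some $C_1,\eta_1>0$ and $\beta_1>1$, we have $S(y)-S(s)\ge C_1d(y,s)^{\beta_1}$ on $B(s,\eta_1)$.

**(A6)** For some $C_2,\eta_2>0$ and $\beta_2>1$, and all large $n$, we have $\widetilde S(y)-\widetilde S(\widetilde s)\ge C_2d(y,\widetilde s)^{\beta_2}$ on $B(\widetilde s,\eta_2)$.

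### 4.1 Predictor $U$ in Euclidean space

In Case (E), assume $nh\to\infty$ and the following.

**(A3)** $K$ is a symmetric density with $\int t^2K(t)\,dt<\infty$ and $\int(1+t^4)K^2(t)\,dt<\infty$.

**(A4)** The densities $f_U$ and $f_{U\mid W=w}$, for all pairs $W$ and values $w$, have second derivatives bounded by one constant.

These statements make explicit two requirements that the original proof uses without listing. One is $\int K^2<\infty$, which enters its variance bounds. The other is that the derivative bound covers conditioning on pairs. Example 1 shows that the bias rate fails without the second.

### 4.2 Predictor $U$ in non-Euclidean space

In Case (M), assume the following.

**(A7), (A8)** $\varphi(h)>0$ and $\log n/(n\varphi(h))\to0$.

**(A9)** $c_1\mathbb 1_{[0,1]}\le K\le c_2\mathbb 1_{[0,1]}$ for constants $c_1,c_2>0$.

**(A10)** The densities $f_U$ and $f_{U\mid W=w}$ exist with respect to a measure $\nu$. Each satisfies $|f(v)-f(u)|\le Cd_{\mathcal U}(v,u)$ for $d_{\mathcal U}(v,u)\le h$, with a common constant $C$.

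### 4.3 Convergence rates

Every statement containing a star is asserted in two readings.

- *In probability, in both cases:* $O_*=O_p$, $o_*=o_p$ and $\varepsilon_*=\varepsilon$.
- *Almost surely, in Case (M):* $O_*=O_{a.s.}$ with a nonrandom constant, $o_*=o_{a.s.}$ and $\varepsilon_*=\varepsilon\sqrt{\log n}$.

In both readings, $\varepsilon_*\to0$.

**Theorem 1.** *Assume (A1) and the conditions of Section 4.1 or 4.2.*

*(a) Under (A5), $d(s,\widetilde s)=O(b^{1/(\beta_1-1)})$.*

*(b) Under (A2) and (A5), $d(s,\widehat s)=O_*\big((b+\varepsilon_*)^{1/(\beta_1-1)}\big)$.*

*(c) Under (A6), if (4.2) holds at $y_0=\widetilde s$ for all large $n$, then $d(\widetilde s,\widehat s)=O_*(\varepsilon_*^{1/(\beta_2-1)})$.*

Part (b) implies the overall rate of WZX.

**Corollary 1.** *Assume (A1), (A2), (A5), (A6) and the conditions of Section 4.1 or 4.2. In Case (E),*
$$d(s,\widehat s)=O_p\big(h^{2/(\beta_1-1)}+(nh)^{-1/(2(\beta_2-1))}\big).$$
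*In Case (M),*
$$d(s,\widehat s)=O_p\big(h^{1/(\beta_1-1)}+(n\varphi(h))^{-1/(2(\beta_2-1))}\big),$$
*and this bound holds almost surely with $n\varphi(h)/\log n$ in place of $n\varphi(h)$.*

In the numbering of the supplement to WZX, part (a) gives Theorems 1 and 4, and part (c) gives Theorems 2 and 5. The latter two are printed with (A2) centred at $s$, but their proofs apply it to balls centred at $\widetilde s$. Part (c) states the condition as it is used there, and Example 2 shows that the centre cannot be moved to $s$. Corollary 1 needs only the printed (A2).

Like the original proof, the proof of (c) uses (A4) or (A10) only to bound $\widetilde\Sigma^{-1}$ and, in Case (E), for the regularity of $f_U$.

## 5 Discussion

The predictor space enters the proof only through the estimates for the weights in Lemma 2, and the response space enters the stochastic analysis only through Lemma 3. Other weights can therefore be treated by checking Lemma 2 alone. The proof of Corollary 1 also shows that both exponents may be replaced by $\min(\beta_1,\beta_2)$. The separate limit distribution result of WZX for Hilbert space responses is not considered here.

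---

# Supplementary Material

Below, $n$ is large and $C$ denotes a constant independent of $n$, whose value may change.

## S1 Proof of Lemma 1

For $Q'\in\{Q_0,Q_1\}$, linearity gives
$$Q'g_y=Q'(Z\ell_y)-Q'(ZZ^{\mathrm T})\Sigma_0^{-1}Q_0(Z\ell_y).$$
Thus $Q_0g_y=0$ and $z^{\mathrm T}\Sigma_1^{-1}Q_1g_y=S_1(y)-S_0(y)$. □

## S2 Proofs for the weights

**Lemma 2.** *(i) We have $\mathbb E|\zeta|\le C$ and*
$$\frac1n\sum_i|\zeta_i|=O_*(1),\qquad \frac1n\sum_i|\widehat\zeta_i-\zeta_i|=O_*(\varepsilon_*),\qquad V:=\frac1{n^2}\sum_i(\zeta_i^2+\mathbb E\zeta^2)=O_*(\varepsilon^2).$$
*(ii) If $g$ is a bounded function of a pair, then $|\widetilde Qg-Qg|\le Cb\sup|g|$.*

*Proof for Euclidean $U$.* Let $f$ be any density in (A4). Taylor's formula gives $2f(v)\le f(v+t)+f(v-t)+Ct^2$, and integrating over $0\le t\le1$ shows that $f\le C$. Then $0\le f(v\pm1)\le f(v)\pm f'(v)+C$ shows that $|f'|\le C$. Since $K$ is symmetric, uniformly in $f$,
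$$\int K(t)f(u+ht)\,dt=f(u)+O(h^2),\qquad \int tK(t)f(u+ht)\,dt=O(h).\tag{S2.1}$$
Also $m_2\to f_U(u)\int t^2K>0$ by dominated convergence. Hence $\zeta=k(\alpha_0+\alpha_1T)$ with
$$\alpha_0=(m_0-m_1^2/m_2)^{-1}=1/f_U(u)+O(h^2),\qquad \alpha_1=-\alpha_0m_1/m_2=O(h).$$
Applying (S2.1) to $f_{U\mid W}$ gives $\mathbb E(\zeta\mid W)=f_{U\mid W}(u)/f_U(u)+O(h^2)$, uniformly. With (4.1), this proves (ii).

Because $f_U$ is bounded, $\mathbb E\{k(1+|T|)\}\le C$ and $\mathbb E(k^2T^{2j})\le C/h=Cn\varepsilon^2$ for $j=0,1,2$. By Chebyshev's inequality, the sample version of each $m_j$ has error $O_p(\varepsilon)$. The same holds for $\alpha_0$ and $\alpha_1$, which are smooth functions of $(m_0,m_1,m_2)$ near its limit. Thus $|\widehat\zeta_i-\zeta_i|\le O_p(\varepsilon)\,k_i(1+|T_i|)$, with one factor $O_p(\varepsilon)$ for all $i$. Markov's inequality now gives (i).

*Proof for non-Euclidean $U$.* Put $\kappa=c_2/c_1$ and $\bar\zeta=n^{-1}\sum_i\zeta_i$. Then $0\le\zeta\le\kappa n\varepsilon^2$, $\mathbb E\zeta=1$ and $\widehat\zeta_i=\zeta_i/\bar\zeta$. The three random quantities in (i) are therefore $\bar\zeta$, $|\bar\zeta-1|$ and at most $\kappa\varepsilon^2(\bar\zeta+1)$. It suffices to show that $\bar\zeta-1=O_*(\varepsilon_*)$.

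Since $e^a\le1+a+a^2$ for $|a|\le1$, we have $\mathbb Ee^{\lambda(\bar\zeta-1)}\le e^{\kappa\lambda^2\varepsilon^2}$ when $\kappa|\lambda|\varepsilon^2\le1$. Taking $\lambda=\pm t/(2\kappa\varepsilon)$ gives Chernoff's bound
$$\mathbb P(|\bar\zeta-1|>t\varepsilon)\le2e^{-t^2/(4\kappa)}\qquad(0<t\varepsilon\le2).$$
Take $t$ to be a large constant, or take $t=\sqrt{8\kappa\log n}$ and use the Borel–Cantelli lemma. This proves (i).

For (ii), average the densities against the probability measure proportional to $k\,d\nu$. By (A10), each average is within $Ch$ of the value at $u$. Since $\mathbb E(\zeta\mid W)$ is the ratio of two such averages,
$$\{f_U(u)+O(h)\}\,\mathbb E(\zeta\mid W)=f_{U\mid W}(u)+O(h).$$
Multiply by $g(W)$, take expectations, and use (4.1) and $\mathbb E|\zeta|=1$. □

## S3 Proofs of the convergence rates

**Lemma 3.** *Let $g_y$ be real functions of $(X,Y)$, possibly depending on $n$, with $|g_y|\le1$ and $|g_y-g_{y'}|\le d(y,y')$. Put $H(y)=(\widehat Q-\widetilde Q)g_y$.*

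*(i) We have $\sup_y|H(y)|=o_*(1)$.*

*(ii) Let $y_0$ and $r>0$ be nonrandom, possibly depending on $n$, and let (4.2) hold. Then, uniformly over all $y$ with $\rho:=d(y,y_0)\in[r,\delta_0/2]$,*
$$|H(y)-H(y_0)|\le O_*(\varepsilon_*)\,\rho\,\{1+\log(\rho/r)\}.$$

*Proof.* Write $Gg=n^{-1}\sum_i\zeta_ig(X_i,Y_i)-\mathbb E(\zeta g)$ and $G(y)=Gg_y$. By Lemma 2(i), the supremum norm and Lipschitz constant of $H-G$ are $O_*(\varepsilon_*)$. We may therefore replace $H$ by $G$.

For every real $a$, we have $e^{a-a^2/2}\le1+a+a^2/2$. Indeed, the logarithm of the right side divided by the left vanishes at $0$ and has derivative $a(2+a+a^2)/(2+2a+a^2)$. So a square integrable variable $a$ satisfies $\mathbb Ee^{a-a^2/2}\le e^{\mathbb Ea+\mathbb Ea^2/2}$. Apply this to $a=\lambda\zeta_ig(X_i,Y_i)/n$, where $|g|\le1$, and multiply over $i$. The result is $\mathbb Ee^{\lambda Gg-\lambda^2V/2}\le1$. With $\lambda=\pm t/\sigma$, Markov's inequality shows that $R=|Gg|$ satisfies
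$$\mathbb P(R>t\sigma,\ V\le\sigma^2)\le2e^{-t^2/2}\qquad(\sigma>0,\ t\ge1).\tag{S3.1}$$

Any $R\ge0$ satisfying (S3.1) is $O_*(\varepsilon_*)$. To see this, recall that $V=O_*(\varepsilon^2)$ and let $\sigma$ be a large multiple of $\varepsilon$. Then take $t$ to be a large constant, or take $t=2\sqrt{\log n}$ and use the Borel–Cantelli lemma.

In particular, $G(y)=o_*(1)$ for each $y$. Moreover, $G$ is Lipschitz with constant $n^{-1}\sum_i|\zeta_i|+\mathbb E|\zeta|=O_*(1)$. Since $\mathcal Y$ has a finite $\eta$-net for every $\eta>0$, (i) follows.

For (ii), consider all $j\ge1$ with $r_j:=2^jr\le\delta_0$. Put $A_{j0}=\{y_0\}$. For $l\ge1$, let $A_{jl}$ be the centres of a minimal cover of $B(y_0,r_j)$ by balls of radius $2^{-l}r_j$. Link each $v\in A_{jl}$ to a point $v'\in A_{j,l-1}$ with $d(v,v')\le3\cdot2^{-l}r_j$. Call the link *bad* if
$$|G(v)-G(v')|>3\cdot2^{-l}r_j\,\sigma\,t_{jl},\qquad t_{jl}=t+j+l+\sqrt{2\log|A_{jl}|}.$$
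By (S3.1), the probability that $V\le\sigma^2$ and some link is bad is at most
$$\sum_{j,l\ge1}2|A_{jl}|e^{-t_{jl}^2/2}\le2e^{-t^2/2}\Big(\sum_{j\ge1}e^{-j^2/2}\Big)^2\le2e^{-t^2/2}.$$

Suppose no link is bad. Covering numbers decrease with the radius, so (4.2) gives $\sum_{l\ge1}2^{-l}\sqrt{\log|A_{jl}|}\le2J$. Following the links from any $y\in\bigcup_lA_{jl}$ back to $y_0$, we obtain
$$|G(y)-G(y_0)|\le3\sigma r_j\sum_{l\ge1}2^{-l}t_{jl}\le3\sigma r_j(t+j+2+3J)\le Ct\sigma\,jr_j.$$
By continuity of $G$, this holds on all of $B(y_0,r_j)$. Given $y$ as in (ii), choose $j$ with $r_j/2\le\rho<r_j$. Then $jr_j\le2\rho\{1+\log_2(\rho/r)\}$. Hence, for a constant $C$ depending only on $J$,
$$R=\sup_{y:\ r\le\rho\le\delta_0/2}\frac{|G(y)-G(y_0)|}{C\rho\{1+\log(\rho/r)\}}$$
satisfies (S3.1), and so $R=O_*(\varepsilon_*)$. □

**Proof of Theorem 1.** Lemma 2(ii) gives $\widetilde\Sigma\to\Sigma$. Lemma 3(i), applied to the rescaled entries of $ZZ^{\mathrm T}$, gives $\widehat\Sigma-\widetilde\Sigma=o_*(1)$. Thus $\widetilde\Sigma^{-1}=O(1)$ and $\widehat\Sigma^{-1}=O_*(1)$.

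For (a), (b) and (c), take $(Q_0,Q_1)$ to be $(Q,\widetilde Q)$, $(Q,\widehat Q)$ and $(\widetilde Q,\widehat Q)$, respectively. Let $s_0,s_1$ be the corresponding minimizers and $\beta$ the growth exponent of $S_0$. Put $\rho=d(s_0,s_1)$ and $D=S_1-S_0$.

We have $|\ell_y-\ell_{y'}|\le2\operatorname{diam}(\mathcal Y)\,d(y,y')$. So each coordinate of the residual $g_y$ in Lemma 1 is a sum of $p+2$ functions of pairs, each bounded and Lipschitz in $y$, uniformly in $n$. This has two consequences.

- After rescaling, Lemma 3 applies to each coordinate of $(\widehat Q-\widetilde Q)g_y$.
- By Lemma 2(ii), the map $y\mapsto(\widetilde Q-Q)g_y$ has supremum norm and Lipschitz constant $O(b)$.

By (3.1), $D$ is $z^{\mathrm T}\Sigma_1^{-1}$ times one of these two maps or their sum. In particular, $\sup|D|=o_*(1)$. Since $s_1$ minimizes $S_1$,
$$S_0(s_1)-S_0(s_0)\le D(s_0)-D(s_1).$$
By (A1), it follows that $\rho=o_*(1)$. We may therefore assume that $\rho$ is small enough for the growth condition and Lemma 3(ii) to apply. Then
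$$\rho^\beta\le C|D(s_1)-D(s_0)|.\tag{S3.2}$$

In (a), the right side is at most $Cb\rho$, which proves the claim.

In (b), define $r$ by $r^{\beta-1}=b+\varepsilon_*$, and in (c) by $r^{\beta-1}=\varepsilon_*$. If $\rho\ge r$, the two consequences above, with $y_0=s_0$, bound the right side of (S3.2) by $O_*(r^{\beta-1})\,\rho\{1+\log(\rho/r)\}$. Thus $q=\max(\rho/r,1)$ satisfies
$$\frac{q^{\beta-1}}{1+\log q}=O_*(1).$$
The left side tends to infinity with $q$, because $\beta>1$. Hence $\rho=O_*(r)$. □

**Proof of Corollary 1.** The proof of (a) shows that $\widetilde S\to S$ uniformly and $\widetilde s\to s$. Fix $y$ with $d(y,s)<\eta_2$ and let $n\to\infty$ in (A6). This gives $S(y)-S(s)\ge C_2d(y,s)^{\beta_2}$. Hence (A5) holds with exponent $\beta=\min(\beta_1,\beta_2)$, and Theorem 1(b) applies with this exponent. Since $b,\varepsilon_*\le1$,
$$(b+\varepsilon_*)^{1/(\beta-1)}\le C\big(b^{1/(\beta_1-1)}+\varepsilon_*^{1/(\beta_2-1)}\big).$$
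Substituting the values of $b$ and $\varepsilon_*$ gives the three stated rates. □

## S4 Explanations of the assumptions

**Example 1: the bound in (A4) must cover pairs.** Take $\mathcal Y=[-1,1]$, $p=1$, $(x,u)=(1/2,0)$, and the uniform kernel on $[-1,1]$. Let $U$ be standard normal. Given $U=v$, let $(X,Y)$ have density
$$\frac{1+a\psi_y(v)}4,\qquad \psi_y(v)=\frac{\operatorname{sign}(y)\,v^2}{v^2+(1-|y|)^2},\qquad (a,y)\in(-1,1)^2.$$
This law is continuous in $v$ in total variation. Each of $X$ and $Y$ is separately independent of $U$, and every $f_{U\mid X=a,Y=y}$ is smooth. So (A4) holds as printed in WZX, and $\beta_1=2$.

Now $3\mathbb E(XY\mid U=v)=\int_0^1y\psi_y(v)\,dy$. This vanishes at $v=0$. Restricting the integral to $y\ge1-|v|$ shows that it is at least $|v|/4$ for $|v|\le1/2$. Since $m_1=0$, we have $\zeta=k/m_0$. Therefore $s=0$, while $\widetilde s=\tfrac32\widetilde Q(XY)\ge h/C$, which is not $O(h^2)$.

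**Example 2: part (c) needs entropy at $\widetilde s$.** In Case (M), let $U$ be uniform on $[0,1]$, $(x,u)=(1,0)$, $K=\mathbb 1_{[0,1]}$ and $h=2n^{-1/7}$. Let $\Theta\in\{\pm1\}$ satisfy $\mathbb E(\Theta\mid U)=U$. Independently of these and of each other, take fair signs $X,\tau$ and a positive integer $I$ with $\mathbb P(I=i)\propto i^{-3/2}$. Put $\xi=\tau I^{-1/4}e_I$, where $e_i$ is the $i$th unit vector of $\ell^\infty$, and let $Y=(\Theta,\xi)$.

Give $\mathbb R\times\ell^\infty$ the norm $(\theta^2+\|v\|_\infty^2)^{1/2}$. Let $\mathcal Y$ be the compact set formed by the segment $[-1,1]\times\{0\}$, the possible values of $Y$, and the finite sets
$$F_j=\{2^{-j}\}\times\Big\{\gamma_j\sum_{i\le j}\pm e_i\Big\},\qquad j\ge1,$$
where $0<\gamma_j\le4^{-j}$ will be chosen below.

Since $\mathbb E\|\xi-v\|_\infty^2\ge\mathbb E\|\xi\|_\infty^2+\mathbb Ev_I^2$, we have $s=(0,0)$ and $\widetilde s=(h/2,0)$, with uniform quadratic growth on all of $\mathcal Y$. The conditional densities of $U$ are affine, so (A10) holds. To cover $B(s,\delta)$ at radius $t\delta$, for $\delta<1$, use $C/t$ balls along the segment. Any $F_j$ that meets the ball and is not yet covered has $2^j\le2/t$, so at most $4/t$ points remain. Thus (A2) holds at $s$.

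Take $n=2^{7j}$, so that $\widetilde s=(2^{-j},0)$ and $\varepsilon=8^{-j}/\sqrt2$. The criterion $\widehat S$ averages $\ell_y$ over the observations with $U_i\le h$ and $X_i=1$. Denote such averages by a bar, and put $L_j=\sum_{i\le j}|\bar\xi_i|$, a sum over coordinates. Any fixed set of coordinates of $\bar\xi/\varepsilon$ converges in law to independent centred normal variables with standard deviations proportional to $1/i$. Since $\sum1/i=\infty$, we have $L_j/\varepsilon\to\infty$ in probability. Choose $\gamma_j$ so that $\gamma_j/\varepsilon\to\infty$ and $\mathbb P(L_j\ge2\gamma_j)\to1$.

On $F_j$ we have $\|\xi-v\|_\infty^2\le\|\xi\|_\infty^2-2\sum_i\xi_iv_i+2\gamma_j^2$. Matching the signs of $v$ to those of $\bar\xi$ therefore lowers $\widehat S$ below $\widehat S(\widetilde s)$ by at least $2\gamma_j^2$, with probability tending to one. Points of the segment lower it by at most $(\bar\Theta-h/2)^2=O_p(\varepsilon^2)$. So, with probability tending to one, every minimizer lies off the segment, and hence at distance at least $\gamma_j$ from $\widetilde s$. Thus $d(\widetilde s,\widehat s)$ is not $O_p(\varepsilon)$, although $\beta_2=2$.
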